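# Sparse Cuts from Decision Diagrams of Bounded Width

Claude

*Autonomous unpublished manuscript*

## Abstract

Target cuts have been made tractable in two ways: by projecting onto a few variables, and by using a decision diagram of small width. We ask how many variables a projection must keep in order to separate the points that a diagram separates. Consider a diagram of width $w\ge2$, without long arcs and with values scaled to $[0,1]$. We show that every point at $\ell_\infty$-distance more than $\varepsilon$ from its convex hull violates a valid inequality whose number of nonzeros is bounded in terms of $w$ and $\varepsilon$ alone. For fixed $w$ and $\varepsilon\to0$, the worst-case number is $\Theta(\varepsilon^{-(w-1)})$ for multivalued diagrams and $\Theta(\varepsilon^{-\max\{1,w-2\}})$ for binary diagrams. It grows at least exponentially with $w$ even for $\varepsilon=1/3$.

## 1 Introduction

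A target cut is found by optimizing over the polar of a set of points, which requires that set to have a small description. Buchheim et al. (2008) obtain one by projecting the feasible set onto a few variables. Tjandraatmadja and van Hoeve (2019) keep all variables and use a relaxed decision diagram of limited width. In this paper, we compare the power of the two approaches.

One direction is immediate: a projection onto $k$ binary variables is a relaxed diagram of width at most $2^k$. An exact converse fails. The parity constraint has width two, yet dropping any one variable projects it onto a full cube. However, its cuts are shallow, since no point of the cube has $\ell_\infty$-distance more than $1/n$ from the parity polytope. This suggests a question: *can every deep cut from a narrow diagram be replaced by a sparse cut, and if so, how sparse?*

We show that it can, with a support size that does not depend on the number of variables. Depth is measured in the $\ell_\infty$ norm, values are scaled to $[0,1]$, and diagrams have no long arcs. For each fixed width $w\ge2$, we determine the order of the worst-case support size at depth $\varepsilon$. It is $\varepsilon^{-(w-1)}$ for multivalued diagrams, where three values already attain the bound. For binary diagrams of width $w\ge3$ it is $\varepsilon^{-(w-2)}$. The saving comes from an integrality property of the extreme rays of the cut generating cone.

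Cuts from decision diagrams were introduced by Becker et al. (2005) and Behle (2007). Further separation methods are due to Davarnia and van Hoeve (2021) and Castro et al. (2022). To our knowledge, no sparsity guarantee is known for any of them.

The closest work is that of Dey et al. (2014), who study the closure of a polytope under its $k$-sparse valid inequalities. For a polytope in $[0,1]^n$ with $\nu$ vertices, they bound the Euclidean distance to this closure by $O(\sqrt{n\log(\nu n)/k})$. A diagram of width two can have $2^{n-1}$ vertices, and the bound then says nothing until $k$ is linear in $n$. Their example $\sum_i x_i\le n/2$ shows that linear support can be necessary when the width is unrestricted. Their simplex example gives our lower bound for exponent one. No-dimension Helly theorems (Adiprasito et al. 2020) also pass from local to approximate global feasibility. They require a space of nontrivial type (Ivanov 2026), which excludes the maximum norm.

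In property testing, Newman (2002) shows that a binary point at Hamming distance $\varepsilon n$ from the set of a width-$w$ binary diagram can be rejected after $(2^w/\varepsilon)^{O(w)}$ queries. That result concerns integer points and not convex hulls. We borrow from it the plan of cutting a diagram into segments of smaller effective width and recursing. Our segments are determined by the node variables of the cut generating LP.

Section 2 states the results. Section 3 proves the upper bound for all diagrams, and Section 4 improves it for binary ones. Section 5 gives the lower bounds, and Section 6 concludes.

## 2 Decision Diagrams and Sparse Cuts

A *decision diagram* has node layers $V_0,\dots,V_n$, where $V_0$ holds only the root and $V_n$ only the terminal. An arc of layer $t$ goes from $V_{t-1}$ to $V_t$ and carries a value for $x_t$, called its label. Arcs leaving the same node have distinct labels, and every node lies on a path from the root to the terminal. The *width* is $\max_t|V_t|$. A *binary* diagram (BDD) has labels in $\{0,1\}$. A *multivalued* diagram (MDD) has finitely many labels, which we scale to lie in $[0,1]$.

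Let $S$ be the set of label sequences of paths from the root to the terminal, and let $P=\operatorname{conv}(S)$. It does not matter below whether $S$ is the feasible set of a problem or a relaxation of it.

Fix a point $\bar x\in[0,1]^n$ to separate. The strongest valid inequality with coefficients $u$ has *violation*
$$\operatorname{viol}(u)=u^\top\bar x-\max_{x\in S}u^\top x .$$
By duality, the maximum of $\operatorname{viol}(u)$ over $\|u\|_1\le1$ is the $\ell_\infty$-distance from $\bar x$ to $P$.

**Theorem 1.** *Consider a diagram of width at most $w$, where $w\ge2$, and let $0<\varepsilon\le1$. For every $u\in\mathbb R^n$ there is a vector $u'$ with*
$$\operatorname{supp}u'\subseteq\operatorname{supp}u,\qquad \|u'\|_1\le\|u\|_1,\qquad \operatorname{viol}(u')\ge\operatorname{viol}(u)-\varepsilon\|u\|_1,$$
*and with at most $(w+2)(3w^3/\varepsilon)^{w-1}$ nonzeros. If the diagram is binary and $w\ge3$, then $12w^2(3w^3/\varepsilon)^{w-2}$ nonzeros suffice.*

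For $k\ge1$, the *$k$-sparse closure* $P^k$ consists of the points that satisfy all valid inequalities with at most $k$ nonzeros. Equivalently, $\bar x\in P^k$ if for every set $I$ of at most $k$ variables, some point of $P$ agrees with $\bar x$ on $I$. These are the points that no projection onto $k$ variables can separate. Note that $P^k\subseteq[0,1]^n$.

**Theorem 2.** *Let $d\ge1$ and let $N\ge2$ be a power of two. In each of the following classes there is a diagram for which $P^{N^d}$ contains a point at $\ell_\infty$-distance at least $1/(8d^2N)$ from $P$:*

*(i) MDDs of width at most $d+1$ with labels in $\{0,\frac12,1\}$;*

*(ii) BDDs of width at most $d+2$, or at most $2$ if $d=1$.*

Let $K_{\rm MDD}(w,\varepsilon)$ be the least $k\ge1$ such that $P^k$ lies within $\ell_\infty$-distance $\varepsilon$ of $P$ for all MDDs of width at most $w$, in any number of variables. Define $K_{\rm BDD}(w,\varepsilon)$ likewise.

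**Corollary 1.** *For every fixed $w\ge2$, as $\varepsilon\to0$,*
$$K_{\rm MDD}(w,\varepsilon)=\Theta\big(\varepsilon^{-(w-1)}\big),\qquad K_{\rm BDD}(w,\varepsilon)=\Theta\big(\varepsilon^{-\max\{1,w-2\}}\big).$$

*Proof.* If $\bar x$ has distance more than $\varepsilon$ from $P$, choose $u$ with $\|u\|_1=1$ and $\operatorname{viol}(u)>\varepsilon$. Theorem 1 gives a sparse $u'$ with positive violation.

For the lower bounds, let $d$ be the stated exponent and $\varepsilon<1/(16d^2)$. Apply Theorem 2 with $N$ the largest power of two below $1/(8d^2\varepsilon)$. It shows that more than $(16d^2\varepsilon)^{-d}$ nonzeros are needed. □

## 3 Sparsifying a Cut

Throughout Sections 3 and 4 we fix $w\ge2$ and an integer $r\ge1$ that controls the accuracy.

The proof rests on the following intuition. A cut is certified by values on the nodes of the diagram. If the values in a layer are close together, we can break the diagram there at little cost and treat the pieces independently. If they are far apart, then for a while the high and low nodes behave like separate, narrower diagrams. The second case can be nested at most $w-1$ times.

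### 3.1 Strips and reductions

A *strip* $G$ has nonempty node layers $V_0,\dots,V_n$ of size at most $w$, and arcs between consecutive layers with labels in $[0,1]$. We require only that every node lie on a *crossing path*, that is, a path from $V_0$ to $V_n$. The strip is binary if its labels are in $\{0,1\}$. Its restriction to $V_s,\dots,V_t$ is again a strip, denoted by $G[s,t]$.

The connected components of $G$ are its *lanes*, and $c$ denotes their number. Each lane meets every layer. The *excess* of $G$ is $\max_t|V_t|-c$. A diagram of width at most $w$ is a strip with one lane and excess at most $w-1$.

Given $u$, an arc of layer $t$ with label $\ell$ has *$u$-cost* $u_t(\bar x_t-\ell)$. This is at most $|u_t|$ in absolute value. A *pair* $(u,v)$ consists of $u$ and node values $v$ such that
$$v_b\le v_a+u_t(\bar x_t-\ell)\qquad\text{for every $\ell$-arc $(a,b)$ of layer } t. \tag{1}$$
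Up to a shift of each layer, these are the arc constraints in the LP of Tjandraatmadja and van Hoeve (2019). The *mass* of the pair is $\|u\|_1$, and we write $\mu(s,t)=\sum_{s<\tau\le t}|u_\tau|$.

A *reduction* of $(u,v)$ with *loss* $\delta$ is a vector $u'$ such that $\operatorname{supp}u'\subseteq\operatorname{supp}u$, $\|u'\|_1\le\|u\|_1$, and every crossing path from $a$ to $b$ has $u'$-cost at least $v_b-v_a-\delta$.

A reduction extends to a pair $(u',v')$ with $v'=v$ on $V_0$ and $v'=v-\delta$ on $V_n$. To see this, take shortest path values starting from $v$ on $V_0$, and lower them on $V_n$ as needed. Therefore reductions can be applied one after another, and reductions of consecutive substrips can be concatenated. In both cases the losses add. After a concatenation, $v'-v$ is constant on each layer where two substrips meet.

A pair is *normalized* if every node outside $V_n$ has an outgoing arc that is tight in (1). We can normalize a pair by lowering the values on $V_{n-1},\dots,V_0$ in this order. A reduction of the resulting pair is also a reduction of the original one, with the same loss.

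Finally, sort the values on $V_t$ within each lane. The differences between consecutive values, including zeros, are the *gaps* of $V_t$, and there are $|V_t|-c$ of them. Let $g_j(t)$ be the $j$-th largest gap, or $0$ if there is none. The *spread* $\sigma(t)$ is the largest difference between two values on $V_t$ in the same lane. If the excess is at most $m$, then $\sigma(t)\le m\,g_1(t)$.

### 3.2 Selecting windows

We use Carathéodory's theorem in its conic form: a sum of vectors in $\mathbb R^D$ is a nonnegative combination of at most $D$ of them.

**Lemma 1.** *On a strip of excess zero, every pair has a reduction with loss zero and at most $w+1$ nonzeros.*

*Proof.* Each lane has one node per layer. Let $\gamma_{t\alpha}$ be the least cost of an arc of layer $t$ in lane $\alpha$. Apply Carathéodory's theorem to the vectors $(\gamma_{t1},\dots,\gamma_{tc},|u_t|)$, and multiply each $u_t$ by its coefficient. This preserves the mass and the least cost of a crossing path in every lane. □

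A sequence of *breakpoints* $0=p_0<\dots<p_q=n$ divides a strip into *windows* $G[p_{i-1},p_i]$. All windows but the first and last are called *interior*.

**Lemma 2.** *For any breakpoints, every pair has a reduction with loss $\sum_{0<i<q}\sigma(p_i)$ whose support lies in at most $w+3$ windows.*

*Proof.* For each interior window $i$ and lane $\alpha$ of $G$, let $\gamma_{i\alpha}$ be the least cost of a path that crosses the window in that lane. Apply Carathéodory's theorem to the vectors $(\gamma_{i1},\dots,\gamma_{ic},\mu(p_{i-1},p_i))$. Multiply $u$ on each interior window by its coefficient, and leave the first and last windows unchanged. The mass is preserved.

Consider a crossing path from $a$ to $b$ in lane $\alpha$. Its new cost on the interior windows is at least $\sum_i\gamma_{i\alpha}$. Hence its new total cost is at least the sum of the old costs of $q$ paths in lane $\alpha$, one across each window, where the first starts at $a$ and the last ends at $b$. Now sum (1) along these paths. The node values telescope, except for a jump of at most $\sigma(p_i)$ at each interior breakpoint. □

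### 3.3 Constructing windows

The next lemma supplies windows that have few nonzeros and small gaps at their ends.

**Lemma 3.** *Let $1\le j\le m$, and let $(u,v)$ be a normalized pair on a strip $G$ of excess at most $m$. Suppose that on strips of excess at most $m-j$ (binary ones, if $G$ is binary), every pair has a reduction with at most $K$ nonzeros and loss $\eta$ times its mass. Then there are breakpoints with*
$$\sum_{0<i<q}g_j(p_i)\le \frac{2\|u\|_1}{r}$$
*such that the pair on each window has a reduction with at most $(r+1)(K+1)$ nonzeros and loss $\eta$ times its mass.*

*Proof.* First suppose that $s<t$ and that $\mu=\mu(s,t)$ satisfies $2\mu<g_j(s)$. We claim that the pair on $G[s,t]$ has a reduction with at most $K$ nonzeros and loss $\eta\mu$.

Splitting the lanes of $G$ at the $j$ largest gaps partitions $V_s$ into $c+j$ groups. The groups within a lane are ordered by value. Color each node of $G[s,t]$ with the lowest group from which it can be reached. Along an arc the color stays the same or decreases. Delete the arcs along which it decreases, and then the nodes that no longer lie on a crossing path. Call the result $G'$.

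Suppose a crossing path from $a$ to $b$ uses an arc along which the color decreases. Then $b$ can be reached from a node $a'\in V_s$ in a lower group than $a$, so
$$v_b\le v_{a'}+\mu\le v_a-g_j(s)+\mu<v_a-\mu. \tag{2}$$
Every $a\in V_s$ starts a crossing path of tight arcs, and its end $b$ satisfies $v_b\ge v_a-\mu$. By (2), this path lies in $G'$. Thus all $c+j$ colors survive, and $G'$ has excess at most $m-j$.

Take the assumed reduction $u'$ on $G'$. Every path has $u'$-cost at least $-\mu$, so by (2) the required inequality also holds for the crossing paths outside $G'$. This proves the claim.

Now set $s_0=0$. Let $s_{i+1}$ be the first $t>s_i$ with $2\mu(s_i,t)\ge g_j(s_i)$, or $n$ if there is none, and stop at $s_L=n$. In each segment $G[s_i,s_{i+1}]$, keep the last arc layer and apply the claim to the preceding ones, if any. This leaves at most $K+1$ nonzeros per segment.

By construction, $\sum_{i=1}^{L-2}g_j(s_i)\le2\|u\|_1$. As in the shifting technique of Baker (1994), choose the residue class of $i$ modulo $r$ that contributes least to this sum. Use the corresponding $s_i$ as interior breakpoints. Each window then consists of at most $r+1$ segments. □

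### 3.4 The recursion

Say that a class of strips *admits support $K$ at level $m$* if every pair on a strip of the class with excess at most $m$ has a reduction with at most $K$ nonzeros and loss $m(m+1)\|u\|_1/r$. Put
$$Q=(w+3)(r+1)+1.$$

**Proposition 1.** *If the class of all strips admits support $K$ at level $m-1$, then it admits support $Q(K+1)-1$ at level $m$. The same holds for the class of binary strips.*

*Proof.* Normalize the pair, apply Lemma 3 with $j=1$, and concatenate the reductions of the windows. The loss is $(m-1)m\|u\|_1/r$. The spreads at the interior breakpoints are unchanged, and their sum is at most $2m\|u\|_1/r$. Lemma 2 then leaves at most $(w+3)(r+1)(K+1)$ nonzeros, with total loss $m(m+1)\|u\|_1/r$. □

*Proof of the first bound in Theorem 1.* Take $r=\lceil w(w-1)/\varepsilon\rceil$. Then $r+1\le w^2/\varepsilon$ and $Q\le3w^3/\varepsilon$. By Lemma 1 and Proposition 1, strips admit support $(w+2)Q^{w-1}$ at level $w-1$, where the loss is at most $\varepsilon\|u\|_1$.

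Apply this to the diagram, with $v$ the shortest path values from the root. The value at the terminal is $\operatorname{viol}(u)$, and the least $u'$-cost of a crossing path is $\operatorname{viol}(u')$. □

## 4 Binary Decision Diagrams

At excess two, the recursion uses order $r^2$ nonzeros. We now show that order $r$ suffices for binary strips. The idea is to decompose a pair into extreme rays. On an extreme ray, the differences between node values lie in a coarse lattice, and this prevents most coefficients from being small compared with the least spread nearby.

### 4.1 Rigid pairs

A *lane shift* has all coefficients zero and node values that are constant on each lane. To a pair $(z,y)$ we associate the following homogeneous equations in unknowns $(z',y')$:

- constraint (1) as an equation, for each arc that is tight at $(z,y)$;
- $z'_t=0$, whenever $z_t=0$;
- $y'_a=y'_b$, whenever $a$ and $b$ lie in the same layer and lane and $y_a=y_b$.

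The pair is *rigid* if the solution space is spanned by $(z,y)$ and the lane shifts.

**Lemma 4.** *Let $(z,y)$ be a rigid pair on a binary strip of excess at most two. Let $p<p'$ satisfy $|V_p|,|V_{p'}|\le c+1$, and put $\sigma^*=\min_{p\le t\le p'}\sigma(t)$. Then at least half of the nonzero $z_t$ with $p<t\le p'$ satisfy $|z_t|\ge\sigma^*/2$.*

*Proof.* Assume $\sigma^*>0$. All node layers considered below have index in $[p,p']$. Group the nodes of $V_t$ into *classes* by lane and value, and let $c+d_t$ be the number of classes. Then $d_t\in\{1,2\}$ and $d_p=d_{p'}=1$. A *difference* on $V_t$ means a difference of two values in the same lane.

Restrict the equations and unknowns to the node layers $0,\dots,t$, to the layers $t,\dots,n$, and to the layers $t-1,t$. Denote the dimensions of the three solution spaces by $c+D^-_t$, $c+D^+_t$ and $c+e_t$. Each space contains the restrictions of the lane shifts and of $(z,y)$, so $D^-_t,D^+_t,e_t\ge1$.

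Joining two partial solutions along $V_t$ imposes $c+d_t$ equations. The full solution space has dimension $c+1$, so
$$D^-_t+D^+_t-d_t\le1,\qquad D^-_{t-1}+e_t-d_{t-1}\le D^-_t. \tag{3}$$
Call $t$ *left-rigid* if $D^-_t=1$ and *right-rigid* if $D^+_t=1$. By (3), every $t$ has one of these properties, and it has both if $d_t=1$.

Let $H_t$ be the bipartite graph that the tight arcs form on the classes of $V_{t-1}$ and $V_t$. Let $h_t$ be its number of components. We record two facts.

- If $z_t=0$, the solutions on these two layers are the $y'$ that are constant on components. Hence $e_t=h_t-c$.
- If $z_t\ne0$, they are the $(z'_t,y')$ for which $y'-(z'_t/z_t)y$ is constant on components. Hence $e_t=h_t-c+1$. Since the labels are binary, two distinct classes with a common neighbor in $H_t$ differ by exactly $|z_t|$.

We claim the following for every left-rigid $t$.

(a) The differences on $V_t$ are integer multiples of a number $\beta_t\ge\sigma^*/2$.

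(b) If $t>p$, and either $z_t\ne0$ or $t-1$ is not left-rigid, then $|z_t|\ge\sigma^*/2$.

We use induction on $t$. Statement (a) holds with $\beta_t=\sigma(t)$ whenever $d_t=1$, and in particular for $t=p$. For $t>p$ there are three cases.

*Case 1: $e_t=1$ and $z_t\neq0$.* Then $h_t=c$, so each lane forms one component of $H_t$. A lane has at most three classes in $V_t$, and they are linked through common neighbors. Thus all differences are multiples of $|z_t|$, and $\sigma(t)\le2|z_t|$. This gives (a) and (b).

*Case 2: $e_t=1$ and $z_t=0$.* Then $h_t=c+1$. Since $y$ is constant on components, distinct classes of one layer lie in distinct components. Hence $d_{t-1}=d_t=1$. So (a) holds, and (b) is vacuous because $t-1$ is left-rigid.

*Case 3: $e_t\ge2$.* By (3), $t-1$ is left-rigid and $e_t=d_{t-1}=2$. If $z_t\ne0$, then $H_t$ has $c+1$ components while $V_{t-1}$ has $c+2$ classes. Some two of these classes therefore have a common neighbor, so $|z_t|$ is a difference on $V_{t-1}$. In either event $z_t$ is a multiple of $\beta_{t-1}$, which gives (b).

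No class of $V_t$ is isolated in $H_t$. Otherwise its indicator would be a nonzero solution on layers $0,\dots,t$ that vanishes on $V_{t-1}$. Since $\sigma(t-1)>0$, this is not a combination of $(z,y)$ and lane shifts, contradicting $D_t^-=1$. Each difference on $V_t$ is therefore a difference on $V_{t-1}$ plus $0$ or $\pm z_t$. So (a) holds with $\beta_t=\beta_{t-1}$, and the claim follows.

The argument uses only the equations, so it also applies with the order of the layers reversed. Thus $|z_t|\ge\sigma^*/2$ whenever $z_t\ne0$ and $t-1$ is right-rigid.

Now suppose $0<|z_t|<\sigma^*/2$. Then $t$ is not left-rigid. Also $t-1$ is not right-rigid, so it is left-rigid. Hence $t$ begins a maximal run of indices that are not left-rigid. Since $p'$ is left-rigid, this run is followed by a left-rigid index $t'\le p'$, and (b) gives $|z_{t'}|\ge\sigma^*/2$. The map $t\mapsto t'$ is injective, which proves the lemma. □

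### 4.2 Strips of excess two

**Proposition 2.** *Let $R=(r+1)(w+2)$. Binary strips admit support $3R(w+3)(2w+1)$ at level $2$.*

*Proof.* Normalize the pair $(u,v)$ and apply Lemma 3 with $m=j=2$, using Lemma 1 for its hypothesis. At no loss we obtain a pair $(u',v')$ with at most $R$ nonzeros per window, and with $\sum_{0<i<q} g_2(p_i)\le2\|u\|_1/r$.

*Merging nodes.* If an interior breakpoint layer $V_{p_i}$ has $c+2$ nodes, merge the two nodes that bound its smaller gap. Give the merged node the lower value, and subtract $g_2(p_i)$ from the values on all later layers. This preserves (1).

We obtain a pair $(u',\hat v)$ on a binary strip $\hat G$ with $c$ lanes and at most $c+1$ nodes at each interior breakpoint. Every crossing path of $G$ is also one of $\hat G$. Hence a reduction of $(u',\hat v)$ is a reduction of $(u,v)$ with additional loss $2\|u\|_1/r$.

*Decomposing into rigid pairs.* Consider the polyhedral cone of all pairs $(z,y)$ on $\hat G$ in which each $z_t$ is a nonnegative multiple of $u'_t$. Since lanes are connected, its lineality space consists of the lane shifts. Up to a lane shift, $(u',\hat v)$ is a sum of pairs that generate extreme rays modulo this space. Each of them is rigid, because its tight constraints determine it up to scaling and lane shifts.

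The function $\|z\|_1$ is linear on the cone. By Carathéodory's theorem, we may keep at most $2w+1$ of these pairs, suitably scaled, while preserving the sum of the vectors $(y|_{V_0},y|_{V_n},\|z\|_1)$. A sum of reductions of the remaining pairs is then a reduction of $(u',\hat v)$, and the losses add.

*Reducing one rigid pair.* Let $(z,y)$ be one of them. Suppose it has $N_i\le R$ nonzeros and mass $\mu_i$ in interior window $i$. By Lemma 4, there is $t_i\in[p_{i-1},p_i]$ with $N_i\,\sigma(t_i)\le4\mu_i$, where the spread refers to $y$.

Number the nonzeros of $z$ in the interior windows consecutively. For a residue $\rho$ modulo $R$, mark each window that contains a nonzero whose number is congruent to $\rho$. Window $i$ is marked for exactly $N_i$ residues. Therefore some $\rho$ satisfies
$$\sum_{i\text{ marked}}\sigma(t_i)\le\sum_i\frac{N_i}{R}\,\sigma(t_i)\le\frac{4\|z\|_1}{R}\le\frac{\|z\|_1}{r}.$$

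Use the $t_i$ of the marked windows as new interior breakpoints. A new window is covered by two old windows and a run of unmarked interior windows between them. That run has fewer than $R$ nonzeros, so the new window has at most $3R$. Lemma 2 gives a reduction of $(z,y)$ with at most $3R(w+3)$ nonzeros and loss $\|z\|_1/r$.

Summing over the rigid pairs gives the stated support. The total loss is at most $3\|u\|_1/r$, within the allowed $6\|u\|_1/r$. □

*Proof of the second bound in Theorem 1.* For $w\ge3$, the support $K$ in Proposition 2 satisfies
$$K+1\le3(w+2)(2w+1)Q\le12w^2Q.$$
Applying Proposition 1 another $w-3$ times gives support $12w^2Q^{w-2}$ at level $w-1$. We conclude as in Section 3.4. □

## 5 Lower Bounds

### 5.1 A counter in the flow

Each point of $P$ is the vector of average labels of a unit flow from the root to the terminal. We build a diagram in which this flow is forced to act as a counter with $d$ digits in base $N$. The counter overflows if all coordinates are close to $\bar x$, but any $N^d$ coordinates can be matched exactly.

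*Proof of Theorem 2.* Let $N=2^h$ and $\theta=1/(2dN)$. The diagram has states $A,Z_1,\dots,Z_d$ and starts in $A$. We keep only reachable nodes and merge the last layer into the terminal. It is assembled from two kinds of steps.

A *tick* is one layer with $\bar x_t=\theta$. State $A$ has a 0-arc to $A$ and a 1-arc to $Z_1$. Each $Z_i$ has a 0-arc to itself. Thus a tick moves exactly $x_t$ units of flow from $A$ to $Z_1$.

A *split* from $Z_j$ to $Z_{j'}$ is one layer in the MDD and two layers in the BDD, with $\bar x_t=\frac12$ on each. Its labels are as follows.

| Transition | MDD | BDD |
|---|---|---|
| $Z_j\to Z_{j'}$ | $1$ | $11$ |
| $Z_j\to A$ | $0$ | $00$ |
| $A\to A$ | $1/2$ | $01$ or $10$ |
| $Z_i\to Z_i$ for $i\ne j$ | $1/2$ | $01$ |

In the BDD, the 1-arc of $A$ and the 0-arc of $Z_j$ share their head, since both continue with a 0-arc to $A$. The middle layer therefore has at most $d+2$ nodes.

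Suppose $Z_j$ carries flow $f$ before a split, and let $\xi$ be the average of the one or two coordinates of $x$ in the split. In both versions, the flow sent from $Z_j$ to $Z_{j'}$ equals
$$\tfrac12 f+\big(\xi-\tfrac12\big). \tag{4}$$

For $j<d$, a *carry of level $j$* consists of $h-1$ splits from $Z_j$ to $Z_j$, followed by one from $Z_j$ to $Z_{j+1}$. It leaves $Z_j$ empty. Let the block $B_1$ consist of $N$ ticks. Let $B_{j+1}$ consist of $N$ copies of $B_j$, each followed by a carry of level $j$. The diagram consists of $4d$ copies of $B_d$. For $d=1$ there are no splits, and it is a BDD of width two.

*The point $\bar x$ is far from $P$.* Let $x\in P$ and $\delta=\|x-\bar x\|_\infty$. Each tick adds at least $\theta-\delta$ to $Z_1$. By (4), a carry that starts with flow $f$ in $Z_j$ adds at least $f/N-2\delta$ to $Z_{j+1}$. By induction, each copy of $B_j$ adds at least $N(\theta-(2j-1)\delta)$ to $Z_j$. No flow leaves $Z_d$, so
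$$1\ge4dN(\theta-2d\delta)=2-8d^2N\delta .$$
Hence $\delta\ge1/(8d^2N)$.

*The point $\bar x$ lies in $P^{N^d}$.* Let $|I|\le N^d$. Move $\theta$ units at each tick in $I$ and nothing at the other ticks. In every split, send exactly half of the flow of $Z_j$ to $Z_{j'}$.

By induction on $j$, each $Z_j$ with $j<d$ always carries at most $N\theta$. State $Z_d$ receives at most $|I|\theta/N^{d-1}\le N\theta$ in total. So $A$ always carries at least $1-dN\theta=\frac12$, and the flow is feasible.

By (4), $\xi=\frac12$ in every split. In the BDD, route $(1-f)/2$ units from $A$ along $10$ and the rest along $01$. Both coordinates then equal $\frac12$. The resulting point of $P$ agrees with $\bar x$ on $I$. □

### 5.2 Cuts of constant depth

In Theorem 2, the distance decreases with the width. A different construction shows that exponential support is needed at constant distance as well.

**Proposition 3.** *For every $d\ge1$, $K_{\rm BDD}(2d,\frac13)>2^d$.*

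*Proof.* Fix an integer $M>6d$. Let $T_1\subseteq\{0,1\}^M$ consist of the points with at most one nonzero. For $j\ge2$, a point of $T_j\subseteq\{0,1\}^{M^j}$ consists of $M$ blocks. Either all blocks are in $T_{j-1}$, or one block is arbitrary, the earlier blocks are in $T_{j-1}$, and the later blocks are zero. By induction, $T_j$ is closed downward, and the fraction of ones in any of its points is at most $j/M$.

To obtain a BDD, insert two control variables before each block at each level $j\ge2$. The first block whose two controls differ is the arbitrary one. All further controls in that point of $T_j$ are unconstrained. Level $j$ adds two nodes per layer, for "inside the arbitrary block" and "after it", and it needs only three nodes while reading its own controls. The width is therefore at most $2d$.

Let $\bar x=(\frac12,\dots,\frac12)$. Its distance from $P$ is at least $\frac12-d/M>\frac13$. We show that $\bar x\in P^{2^d}$.

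For $u\ge0$ with $k$ nonzeros, let $\phi_j(u)=\max_{x\in T_j}u^\top x$. We claim that $\|u\|_1\le k^{1/j}\phi_j(u)$. This is clear for $j=1$. For $j\ge2$, let the blocks $u^i$ of $u$ have $k_i$ nonzeros, and write $\phi=\phi_j(u)$. Then $\|u^i\|_1\le\phi$ and $\sum_i\phi_{j-1}(u^i)\le\phi$. By induction and Hölder's inequality,
$$\|u\|_1\le\phi^{1/j}\sum_i\|u^i\|_1^{(j-1)/j}\le\phi^{1/j}\sum_i k_i^{1/j}\phi_{j-1}(u^i)^{(j-1)/j}\le k^{1/j}\phi .$$

Thus the all-halves point satisfies every nonnegative valid inequality for $T_d$ with at most $2^d$ nonzeros. Since $T_d$ is closed downward, the point lies in the $2^d$-sparse closure of $\operatorname{conv}(T_d)$. Finally, complementing all control variables maps $S$ to itself. By averaging, every point of $\operatorname{conv}(T_d)$ lifts to a point of $P$ whose controls all equal $\frac12$. Hence $\bar x\in P^{2^d}$. □

## 6 Conclusion

At fixed width and fixed $\ell_\infty$-depth, a projection onto boundedly many variables separates every point that a decision diagram separates, provided the variables are chosen to suit the point. The proof of Theorem 1 finds them from the node values of a dense cut, although the resulting sparse cut need not define a facet. In the worst case, exponentially many variables in $w$ are required, so a narrow diagram can be much more economical than a projection.

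The exponent of $1/\varepsilon$ is determined for every width $w\ge2$, but our upper and lower bounds still differ by a factor $w^{O(w)}$. In particular, it remains open whether the support needed at a fixed depth is $2^{O(w)}$.
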